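# Fast Weights Provably Accelerate Persistent Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent contrastive divergence (PCD) trains an energy-based model with one Markov chain step per parameter update. In 2009, Tieleman and Hinton reported that a second set of rapidly decaying "fast weights" improves it. To our knowledge, their algorithm (FPCD) has had no convergence guarantee and no proof that it helps. We give both. For samplers that contract relative entropy at rate $\alpha$ and polynomially many parallel chains, we prove that (i) FPCD finds an $\epsilon$-stationary point of a possibly nonconvex likelihood in $O(\alpha^{-1}\epsilon^{-2})+\tilde O(\alpha^{-1})$ sequential steps, while (ii) PCD needs $\Theta(\alpha^{-2}\epsilon^{-2})$ steps in the worst case. The lower bound holds on a strongly convex problem, and neither more chains nor a decaying learning rate removes it. The analysis rests on the observation that fast weights are a change of variables in smoothed gradient descent ascent.

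## 1 Introduction

Energy-based models, including Boltzmann machines and Markov random fields, define a distribution through an unnormalized log-probability $s_\theta$:

$$\pi_\theta(y)=e^{s_\theta(y)-A(\theta)},\qquad A(\theta)=\log\sum_{y\in\mathcal Y}e^{s_\theta(y)}.$$

We consider maximum likelihood training on a finite state space $\mathcal Y$, with optional weight decay $\Lambda\succeq0$:

$$\min_{\theta\in\mathbb R^d}\Phi(\theta):=D(\theta)+A(\theta),\qquad D(\theta)=-\mathbb E_{\rm data}[s_\theta]+\tfrac12\theta^\top\Lambda\theta. \tag{1}$$

The gradient $\nabla A(\theta)=\mathbb E_{\pi_\theta}\nabla s_\theta$ is intractable. PCD (Younes, 1989; Tieleman, 2008) estimates it with Markov chains that are never restarted. The chains lag behind the parameters, so the learning rate must be small when they mix slowly.

Tieleman and Hinton (2009) proposed to drive the chains with the sum of two weight vectors. One learns slowly. The other learns quickly and forgets quickly. The method became well known (Bengio et al., 2013), but its justification has remained heuristic. Two questions are open: *does FPCD converge, and is it faster than a well-tuned PCD?*

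We answer them through minimax optimization. With $H$ denoting entropy, problem (1) is

$$\min_\theta\max_q\ D(\theta)+\mathbb E_q[s_\theta]+H(q). \tag{2}$$

The inner suboptimality is $\mathrm{KL}(q\|\pi_\theta)$. A sampler step is an ascent step in $q$, and entropy contraction plays the role of a Polyak–Łojasiewicz (PL) condition. Yang, Orvieto, Lucchi and He (2021) showed that, in Euclidean nonconvex-PL problems, a slowly moving proximal center improves the dependence of alternating gradient descent ascent (AGDA) on the condition number from quadratic to linear. We show that fast weights implement this device, and that the improvement carries over to finitely many Markov chains.

**Table 1.** Sequential sampler steps to reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$, omitting initialization terms. Here $\ell$ is a local smoothness constant and $\Delta$ is the initial gap. The first two rows use different assumptions and do not display the dependence on mixing.

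| Algorithm | Steps | Parallel chains |
|---|---|---|
| Markovian stochastic approximation (Karimi et al., 2019) | $\tilde O(\epsilon^{-4})$ | $1$ |
| Single-loop Langevin training (Marion et al., 2025) | $\tilde O(\epsilon^{-6})$ | $\infty$ |
| **PCD, Theorem 1** | $O(\ell\Delta\,\alpha^{-2}\epsilon^{-2})$ | $\tilde O(\ell d\,\alpha^{-2}\epsilon^{-2})$ |
| **PCD, Theorem 4** | $\Omega(\ell\Delta\,\alpha^{-2}\epsilon^{-2})$ | arbitrarily many |
| **FPCD, Corollary 1** | $O(\ell\Delta\,\alpha^{-1}\epsilon^{-2})$ | $\tilde O(\ell d\,\alpha^{-2}\epsilon^{-2})$ |

### 1.1 Contributions

**Convergence of FPCD.** We prove a rate that is linear in the relaxation time $1/\alpha$ for nonconvex likelihoods (Theorem 2), and geometric convergence to a noise floor for PL likelihoods (Theorem 3). The algorithm runs in discrete time with finitely many chains. It uses no projections, restarts, importance weights or injected noise.

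**Separation from PCD.** We prove that the dependence of PCD on $1/\alpha$ is quadratic (Theorems 1 and 4). Fast weights therefore save a full factor of the relaxation time in the worst case.

### 1.2 Related Work

**Fast weights.** Tieleman and Hinton (2009) argued informally that learning pushes the chains out of the regions they occupy. The idea is related to herding (Welling, 2009) and was used for sampling by Breuleux et al. (2011). We know of no rate for FPCD as a likelihood optimizer.

**Learning with Markov chains.** Younes (1989) proved asymptotic convergence of PCD. Rates for related schemes appear in Atchadé et al. (2017), Karimi et al. (2019) and De Bortoli et al. (2021). Marion et al. (2025) assume a uniform log-Sobolev inequality and leave finitely many particles to future work. Valsecchi Oliva et al. (2025) analyze a noisy PCD-like diffusion through separation of time scales. Cuin et al. (2026) use importance weights and prove a rate for an idealized scheme with exact expectations. None of these works treats fast weights.

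**Minimax optimization.** Smoothed gradient descent ascent is due to Zhang et al. (2020). Our potential functions adapt those of Yang et al. (2021). Domingo-Enrich et al. (2021) train energy-based models by descent ascent, and Lu (2023) transfers PL arguments to mean-field games. Mourrat (2026) and Mourrat and Pillaud-Vivien (2026) show that descent ascent can oscillate under PL conditions and in mean-field games. Our lower bound also uses an oscillation, which here arises in likelihood training and persists over a range of learning rates.

## 2 Preliminaries

**Notations.** Gradients are taken in the parameter, and $\Phi^*=\inf\Phi\ge0$. For $N$ chains $Y=(Y^1,\dots,Y^N)$, let $S(\theta,Y)=\frac1N\sum_i s_\theta(Y^i)$. The notation $\tilde O$ hides logarithms of the problem and algorithm parameters, among them $\log(1/\min_y\pi_0(y))$. The assumptions below hold for all $\theta$ and $y$.

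**Assumption 1 (Smoothness).** The map $\theta\mapsto s_\theta(y)$ is $C^2$, and $\|\nabla^2s_\theta(y)\|$, $\|\nabla^2D\|$ and $\|\Lambda\|$ are at most $\ell$, where $\ell>0$.

A *two-block Gibbs kernel* $K_\theta$ draws a finite-valued auxiliary variable $U\sim P_\theta(y,\cdot)$. It then draws the new state from the posterior $\pi_\theta(y'|U)\propto\pi_\theta(y')P_\theta(y',U)$. Examples are alternating Gibbs sampling in restricted Boltzmann machines, Glauber dynamics, and the half-lazy version of any reversible chain.

**Assumption 2 (Sampler).** $K_\theta$ is a two-block Gibbs kernel, and for some $\alpha\in(0,1]$:

a) $\mathrm{KL}(qK_\theta\|\pi_\theta)\le(1-\alpha)\mathrm{KL}(q\|\pi_\theta)$ for all distributions $q$;

b) $\sum_{y'}K_\theta(y,y')\langle v,\nabla s_\theta(y')-\nabla s_\theta(y)\rangle^2\le\ell\|v\|^2$ for all $v$.

Part (a) is the discrete counterpart of a uniform log-Sobolev inequality. It holds, for example, for high-temperature Ising models with learnable fields (Anari et al., 2022). It also holds, with some $\alpha>0$, for restricted Boltzmann machines whose weights and biases pass through a bounded map. Part (b) bounds how far *one step* moves the features. Their variance under $\pi_\theta$ can be as large as $\ell/\alpha$ in order.

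**Assumption 3 (Bounds and Minibatches).** We have $\|\nabla s_\theta(y)\|\le B$ and $\mathrm{TV}(K_\theta(y,\cdot),K_{\theta'}(y,\cdot))\le B\|\theta-\theta'\|$. The minibatch gradient $\widehat\nabla D(w)$, obtained by averaging over a batch of data, has mean squared error at most $\sigma^2$.

Apart from the initialization terms below, $B$ enters our bounds only through logarithms.

For $p\ge8\ell$, define the forward–backward envelope (Patrinos and Bemporad, 2013)

$$\varphi(w)=\min_x\Big\{D(w)+\langle\nabla D(w),x-w\rangle+\tfrac p2\|x-w\|^2+A(x)\Big\}.$$

Let $x(w)$ be the minimizer and $G(w)=p(w-x(w))$.

**Definition 1 (Stationarity Measures).** A random point $w$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(w)\|^2\le\epsilon^2$. It is *$\epsilon$-nearly stationary* if $\mathbb E\|G(w)\|^2\le\epsilon^2$.

By Lemma A.3, $w$ is within $\|G(w)\|/p$ of a point whose gradient has norm at most $\frac98\|G(w)\|$.

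The algorithms start from a deterministic $w_0$ and chains $Y_0$ with any law. We write

$$\Delta=\Phi(w_0)-\Phi^*,\quad a_0=\tfrac1N\mathrm{KL}\big(\mathrm{Law}(Y_0)\|\pi_{w_0}^{\otimes N}\big),\quad b_0=a_0+\tfrac1\ell\mathbb E\|\nabla D(w_0)+\nabla S(w_0,Y_0)\|^2 .$$

The error due to finitely many chains is measured by a quantity $\iota=\tilde O(d/N)$, defined in Lemma A.2.

## 3 Persistent Contrastive Divergence

> **Algorithm 1 (PCD).** For $t=0,1,\dots$:
> 1. Draw $Y_{t+1}^i\sim K_{w_t}(Y_t^i,\cdot)$ independently for $i=1,\dots,N$.
> 2. Set $g_t=\widehat\nabla D(w_t)+\nabla S(w_t,Y_{t+1})$ and $w_{t+1}=w_t-\eta_tg_t$.

PCD is the analogue of AGDA for problem (2).

**Theorem 1.** Under Assumptions 1–3, PCD with $\eta_t=\alpha^2/(250\ell)$ satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(w_t)\|^2\le\frac{500\,\ell(\Delta+a_0)}{\alpha^2T}+\frac{2500\,\ell\iota}{\alpha^2}+2\sigma^2 .$$

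**Remark 1.** One factor of $1/\alpha$ comes from the smoothness of $\Phi$, which can be of order $\ell/\alpha$. The other comes from the lag of the chains. Section 5 shows that PCD must pay both.

## 4 Fast Persistent Contrastive Divergence

> **Algorithm 2 (FPCD).** Set $f_0=0$. For $t=0,1,\dots$, with $\theta_t=w_t+f_t$:
> 1. Draw $Y_{t+1}^i\sim K_{\theta_t}(Y_t^i,\cdot)$ independently for $i=1,\dots,N$.
> 2. Set $g_t=\widehat\nabla D(w_t)+\nabla S(\theta_t,Y_{t+1})$.
> 3. Set $w_{t+1}=w_t-\eta_tg_t$ and $f_{t+1}=(1-\gamma)f_t-a\,g_t$.

This is the update of Tieleman and Hinton, with the model statistics read after the sampler step. They use $\gamma=1/20$.

To see the link with Smoothed-AGDA, write its primal update as

$$x_{t+1}=x_t-\tau[g_t+p'(x_t-z_t)],\qquad z_{t+1}=z_t+\beta(x_{t+1}-z_t).$$

Put $\gamma=\beta+(1-\beta)\tau p'$, $f_t=\frac{\tau p'}\gamma(x_t-z_t)$ and $w_t=x_t-f_t$. Substitution gives exactly step 3, with $\eta_t=\tau\beta/\gamma$ and $a=(1-\beta)\tau^2p'/\gamma$. The two primal updates differ only in that FPCD evaluates the data term at $w_t$.

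From now on, fix any $\gamma\in(0,1]$ and set

$$p=2000\,\ell/\gamma^2,\qquad a=\gamma/p,\qquad\eta=\alpha/(5000\,p). \tag{3}$$

In this section and Appendix C, the constants $c,C>0$ depend only on $\gamma$. The slow learning rate is of order $\alpha/\ell$, compared with $\alpha^2/\ell$ for PCD. The fast learning rate does not depend on $\alpha$.

**Theorem 2.** Under Assumptions 1–3, run FPCD with $\eta_t=0$ for $T_0\ge0$ steps and then with $\eta_t=\eta$ for $T\ge1/\alpha$ steps. Then

$$\frac1T\sum_{t=T_0}^{T_0+T-1}\mathbb E\|G(w_t)\|^2\le\frac{C\ell\,(\Delta+e^{-\alpha\gamma T_0/8}b_0)}{\alpha T}+\frac{C(\ell\iota+\sigma^2)}\alpha .$$

Freezing the slow weights at the end turns a nearly stationary point into a stationary one.

**Corollary 1.** Stop the run of Theorem 2 at a uniformly random time in $[T_0,T_0+T)$. Continue with $\eta_t=0$ for $\tilde O(1/\alpha)$ steps, and output $\theta_t$ at a uniformly random time among the last $\lceil1/\alpha\rceil$. If $\sigma^2\le c\alpha^2\epsilon^2$, this gives an $\epsilon$-stationary point with $N=\tilde O(1+\ell d\alpha^{-2}\epsilon^{-2})$ chains in

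$$O\Big(\frac{\ell\Delta}{\alpha\epsilon^2}\Big)+\tilde O\Big(\frac1\alpha\Big)\quad\text{steps.}$$

**Remark 2.** The leading term equals the standard bound for gradient descent with *exact* gradients on an $O(\ell/\alpha)$-smooth function. FPCD attains it with one sampler step per update.

**Theorem 3.** Under Assumptions 1–3, suppose that $\|\nabla\Phi\|^2\ge2\lambda(\Phi-\Phi^*)$ for some $0<\lambda\le\ell$. Then FPCD with $\eta_t=\eta$ satisfies

$$\mathbb E\Phi(w_T)-\Phi^*\le\frac4\alpha\,e^{-c\alpha\lambda T/\ell}(\Delta+b_0)+\frac{C(\ell\iota+\sigma^2)}{\alpha^2\lambda}.$$

**Remark 3.** The gain does not require the sampler to mix faster at any fixed parameter. The fast weights stay close to their best response to the chains. The slow weights then follow the gradient mapping $G$, which is $O(\ell)$-Lipschitz whatever the value of $\alpha$.

## 5 A Separating Example

Call a schedule $(\eta_t)\subset[0,1]$ *$k$-admissible* if it vanishes outside a progression $t_0,t_0+k,t_0+2k,\dots$ and is nonincreasing along it. This covers an initial burn-in, $k$ sampler steps per update, and any decay of the learning rate.

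**Theorem 4.** There are absolute constants $c,C>0$ with the following property. For every $n\ge1$ and $0<\lambda\le c/n$, there are an exponential family with $d=2$, a data set, a sampler and an initialization such that:

a) Assumptions 1–3 hold with $\ell=5$, $\alpha=10^{-9}/n$, $B=3n$ and $\sigma=0$. The objective $\Phi$ is $\lambda$-strongly convex, $cn\le\Delta\le Cn$, and $a_0\le Cn$.

b) Let $N\ge1$, $k\le n$ and $T\le cn^2/\lambda$, and run PCD with any $k$-admissible schedule. With probability at least $1-(T+1)e^{-cnN}$, every $w$ in the convex hull of $w_0,\dots,w_T$ satisfies

$$\Phi(w)-\Phi^*\ge n/50,\qquad\|\nabla\Phi(w)\|^2\ge\lambda n/25,\qquad\|G(w)\|^2\ge\lambda n/225 .$$

**Remark 4.** Take $\lambda=100\epsilon^2/n$ with $\epsilon$ small, and suppose $nN\ge C\log(n/\epsilon)$. Then PCD needs $\Omega(\ell\Delta\alpha^{-2}\epsilon^{-2})$ steps, so Theorem 1 is tight. In function value, PCD needs $\Omega(\alpha^{-2}\lambda^{-1})$ steps to reach a fixed fraction of the initial gap. On the same instance, FPCD with constant learning rates reaches any accuracy in $\tilde O(\alpha^{-1}\lambda^{-1})$ steps, given polynomially many chains.

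**Remark 5.** The separation concerns sequential steps. FPCD can turn additional parallel chains into fewer steps, and PCD cannot do so beyond the quadratic bound. We do not claim a separation in the total work $NT$.

## 6 Conclusion

We proved that fast weights reduce the worst-case dependence of persistent contrastive divergence on the relaxation time from quadratic to linear. Our results assume a finite state space and contraction at every parameter, and the sampler in the lower bound is built for the purpose. Three questions remain: (a) whether the gain persists with a constant number of chains; (b) whether it extends to unadjusted Langevin samplers; (c) whether any method with polynomially many chains can beat the linear dependence.

## References

- Anari, Jain, Koehler, Pham, Vuong (2022). Entropic independence: optimal mixing of down-up random walks. STOC.
- Atchadé, Fort, Moulines (2017). On perturbed proximal gradient algorithms. JMLR.
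- Bengio, Courville, Vincent (2013). Representation learning: a review and new perspectives. IEEE TPAMI.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford.
- Breuleux, Bengio, Vincent (2011). Quickly generating representative samples from an RBM-derived process. Neural Computation.
- Cuin, Carbone, Tang, Akyildiz (2026). Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003.
- De Bortoli, Durmus, Pereyra, Vidal (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. Statistics and Computing.
- Domingo-Enrich, Bietti, Gabrié, Bruna, Vanden-Eijnden (2021). Dual training of energy-based models with overparametrized shallow neural networks. arXiv:2107.05134.
- Karimi, Miasojedow, Moulines, Wai (2019). Non-asymptotic analysis of biased stochastic approximation scheme. COLT.
- Lu (2023). Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games. ICML.
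- Marion et al. (2025). Implicit diffusion: efficient optimization through stochastic sampling. AISTATS.
- Mourrat (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
- Mourrat, Pillaud-Vivien (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
- Patrinos, Bemporad (2013). Proximal Newton methods for convex composite optimization. CDC.
- Raginsky (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. IEEE Trans. Inf. Theory.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
- Tieleman (2008). Training restricted Boltzmann machines using approximations to the likelihood gradient. ICML.
- Tieleman, Hinton (2009). Using fast weights to improve persistent contrastive divergence. ICML.
- Valsecchi Oliva, Akyildiz, Duncan (2025). Uniform-in-time convergence bounds for persistent contrastive divergence algorithms. arXiv:2510.01944.
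- Welling (2009). Herding dynamical weights to learn. ICML.
- Yang, Orvieto, Lucchi, He (2021). Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.
- Younes (1989). Parametric inference for imperfectly observed Gibbsian fields. Probab. Theory Related Fields.
- Zhang, Xiao, Sun, Luo (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS.

# Appendix

## A Useful Lemmas

The first lemma concerns a fixed parameter. Part (a) is the known tensorization of entropy contraction (see Raginsky, 2016). Part (b) replaces the cross-smoothness used in the Euclidean analysis: the mean of the features can move only by dissipating entropy.

**Lemma A.1.** Fix $\theta$. Let $Y$ have any law on $\mathcal Y^N$ and let $Y'\sim K_\theta^{\otimes N}(Y,\cdot)$. Let $\kappa$ and $\kappa'$ be the relative entropies of their laws to $\pi_\theta^{\otimes N}$, divided by $N$. Then:

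a) $\kappa'\le(1-\alpha)\kappa$;

b) $\|\mathbb E[\nabla S(\theta,Y')-\nabla S(\theta,Y)]\|^2\le4\ell(\kappa-\kappa')$;

c) $\|\mathbb E\nabla S(\theta,Y)-\nabla A(\theta)\|^2\le52\,\ell\kappa/\alpha$;

d) $-\ell I\preceq\nabla^2A(\theta)\preceq(2\ell/\alpha)I$.

*Proof.* We drop the subscript $\theta$.

**Part (a).** Given $Y^{<i}$, the variable $Y'^i$ is independent of $Y'^{<i}$. By convexity of relative entropy and Assumption 2(a),

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y'^i|Y'^{<i})\|\pi)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y^i|Y^{<i})K\|\pi)\le(1-\alpha)\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y^i|Y^{<i})\|\pi).$$

Sum over $i$ and use the chain rule.

**Part (b).** Let $U=(U^i)_i$ be the auxiliary variables, and put $d_i=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y^i|U^i)\|\pi(\cdot|U^i))$. Then

$$N(\kappa-\kappa')\ge\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y|U)\,\Big\|\,\bigotimes_i\pi(\cdot|U^i)\Big)\ge\sum_id_i .$$

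The first inequality uses the chain rule and data processing from $U$ to $Y'$. The second uses superadditivity over a product reference measure, followed by convexity.

Let $\mu$ be the law of $(Y^i,U^i,Y'^i)$ and $\mu^\dagger$ the law of $(Y'^i,U^i,Y^i)$. Let $\bar\mu$ have the same middle marginal, with the outer coordinates drawn independently from the posterior. Then $\bar\mu$ is symmetric and $\|\sqrt\mu-\sqrt{\bar\mu}\|_2^2\le\mathrm{KL}(\mu\|\bar\mu)=d_i$. Hence $\|\sqrt\mu-\sqrt{\mu^\dagger}\|_2\le2\sqrt{d_i}$.

For a unit vector $v$, the function $\phi=\langle v,\nabla s(y')-\nabla s(y)\rangle$ is antisymmetric. It has second moment at most $\ell$ under both $\mu$ and $\mu^\dagger$. By Cauchy–Schwarz,

$$2|\mathbb E_\mu\phi|=\Big|\sum\phi\,(\mu-\mu^\dagger)\Big|\le2\sqrt{d_i}\,\Big(\sum\phi^2(\sqrt\mu+\sqrt{\mu^\dagger})^2\Big)^{1/2}\le4\sqrt{\ell d_i}.$$

Average over $i$ and use concavity of the square root.

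**Part (c).** Run the chains forever and telescope the mean of $\nabla S$, which converges to $\nabla A$. Split time into blocks of length $\lceil1/\alpha\rceil\le2/\alpha$. By (a), (b) and Cauchy–Schwarz, block $j\ge0$ contributes at most $(8\ell e^{-j}\kappa/\alpha)^{1/2}$. Finally, $8(\sum_je^{-j/2})^2\le52$.

**Part (d).** We have $\nabla^2A=\mathbb E_\pi\nabla^2s+\mathrm{Cov}_\pi(\nabla s)$. Expanding Assumption 2(a) at $q=(1+th)\pi$, with $\mathbb E_\pi h=0$ and $t\to0$, gives $\mathrm{Var}_\pi(Kh)\le(1-\alpha)\mathrm{Var}_\pi(h)$. So the reversible kernel $K$ has spectral gap at least $\alpha/2$. The Poincaré inequality and Assumption 2(b) then give $\mathrm{Cov}_\pi(\nabla s)\preceq(\ell/\alpha)I$. ∎

In both algorithms the parameter depends on the chains, so Lemma A.1 does not apply directly. For a jointly distributed pair $(\theta,Y)$, define

$$\mathcal K(\theta,Y)=\mathbb E[A(\theta)-S(\theta,Y)]-H(Y)/N,$$

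where $H(Y)$ is the *unconditional* joint entropy. We pay for the dependence by describing $\theta$ with $\tilde O(d)$ bits, in the spirit of adaptive data analysis (Russo and Zou, 2016). The rounding occurs only in the proof.

**Lemma A.2.** For each $R>0$ there is $\iota=\tilde O(d/N)$, with $\iota\ge1/N$, such that the following holds. Let $(\theta,Y)$ have any joint law with $\|\theta\|\le R$, and draw $Y'\sim K_\theta^{\otimes N}(Y,\cdot)$. Put $\mathcal K=\mathcal K(\theta,Y)$, $\mathcal D=\mathcal K-\mathcal K(\theta,Y')$ and $\delta=\nabla S(\theta,Y')-\nabla S(\theta,Y)$. Then:

a) $\mathcal K+\iota\ge0$;

b) $\mathcal D+\iota\ge\alpha\mathcal K$;

c) $\mathbb E\|\delta\|^2\le8\ell(\mathcal D+\iota)$;

d) $\mathbb E\|\nabla S(\theta,Y)-\nabla A(\theta)\|^2\le104(\ell/\alpha)(\mathcal K+\iota)$.

*Proof.* The number $\Omega=\log(1/\min_y\pi_0(y))+2BR$ bounds both $\log|\mathcal Y|$ and $\max s_\theta-\min s_\theta$. Let $\zeta>0$ be the largest number such that, with $\varrho=NB\zeta$,

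$$2B\zeta\le\tfrac1N,\qquad2\varrho\Omega\le\tfrac1N,\qquad4\ell^2\zeta^2+16B^2\varrho\le\tfrac\ell N,\qquad(3\ell\zeta/\alpha)^2\le\tfrac\ell N .$$

Round $\theta$ to a point $\bar\theta$ of a $\zeta$-net of the ball. Given $(\theta,Y)$, draw $\bar Y'\sim K_{\bar\theta}^{\otimes N}(Y,\cdot)$, coupled so that $\mathbb P(\bar Y'\ne Y')\le\varrho$. Put

$$\bar\delta=\nabla S(\bar\theta,\bar Y')-\nabla S(\bar\theta,Y),\qquad m=\mathbb E[\bar\delta\,|\,\theta,Y].$$

Then $\mathbb E\|\delta-\bar\delta\|^2\le4\ell^2\zeta^2+16B^2\varrho\le\ell/N$, and $\|m\|\le\sqrt\ell$ by Assumption 2(b).

Let $J$ consist of $\bar\theta$ and the roundings of $m$ and $\nabla S(\bar\theta,Y)$ to $\sqrt{\ell/N}$-nets. It is a function of $(\theta,Y)$. The volume bound on nets gives

$$H(J)\le h:=d\log\big[(1+2R/\zeta)(1+2\sqrt N)(1+2B\sqrt{N/\ell})\big].$$

Set $\iota=(h+d+5)/N$.

Conditionally on $J$, Lemma A.1 applies to $(Y,\bar Y')$ at the parameter $\bar\theta$. Let $\kappa,\kappa'$ be its two relative entropies, averaged over $J$. Thus $\kappa=\mathbb E[A(\bar\theta)-S(\bar\theta,Y)]-H(Y|J)/N$, and similarly for $\kappa'$.

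The function $A-S(\cdot,y)$ is $2B$-Lipschitz, and $0\le H(Y)-H(Y|J)\le h$. Fano's inequality gives $H(\bar Y'|J)\le H(\bar Y')\le H(Y')+1+\varrho N\Omega$. Replacing $\bar Y'$ by $Y'$ changes $\mathbb ES(\theta,\cdot)$ by at most $\varrho\Omega$. Therefore

$$\mathcal K-\tfrac1N\le\kappa\le\mathcal K+\tfrac{h+1}N,\qquad\kappa'\ge\mathcal K(\theta,Y')-\tfrac3N,\qquad\kappa-\kappa'\le\mathcal D+\tfrac{h+4}N. \tag{4}$$

Part (a) follows from $\kappa\ge0$. Part (b) follows from $\kappa-\kappa'\ge\alpha\kappa$.

For (c), we use an orthogonal decomposition:

$$\mathbb E\|\bar\delta\|^2=\mathbb E\|\bar\delta-m\|^2+\mathbb E\|m-\mathbb E[m|J]\|^2+\mathbb E\|\mathbb E[\bar\delta|J]\|^2\le\frac{d\ell}N+\frac\ell N+4\ell(\kappa-\kappa').$$

The three bounds come from independence of the $N$ moves, the rounding of $m$, and Lemma A.1(b). Hence $\mathbb E\|\delta\|^2\le8\ell(\kappa-\kappa')+(2d+4)\ell/N$, and (4) gives (c).

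For (d), the rounding of $\nabla S$ and Lemma A.1(c) give

$$\mathbb E\|\nabla S(\bar\theta,Y)-\nabla A(\bar\theta)\|^2\le\ell/N+52\ell\kappa/\alpha.$$

Replacing $\bar\theta$ by $\theta$ moves this vector by at most $3\ell\zeta/\alpha$. So the left side of (d) is at most $4\ell/N+104\ell\kappa/\alpha$, and (4) finishes the proof. ∎

**Choice of $R$.** Consider a run of $\bar T\ge1$ steps with the learning rates of Section 3 or 4. Since $0\preceq\eta_t\Lambda\preceq I$, we have $\|w_{t+1}\|\le\|w_t\|+2\eta_tB$. Both $\|f_t\|$ and $\|x(w_t)-w_t\|$ are at most $(\ell\max_s\|w_s\|+2B)/p$. So $w_t$, $\theta_t$ and $x(w_t)$ lie in the ball of radius $R=2\|w_0\|+\bar TB/\ell$. We use this $R$ throughout.

**Lemma A.3.** Let $p\ge8\ell$, and write $x=x(w)$ and $G=G(w)$.

a) If $\nabla^2h\succeq-\ell I$, the minimizer $x_h(z)$ of $h+\frac p2\|\cdot-z\|^2$ is $\frac87$-Lipschitz in $z$. The minimum value has gradient $p(z-x_h(z))$, which is $3p$-Lipschitz.

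b) $\|\nabla\Phi(x)\|\le\frac98\|G\|$.

c) $\Phi(x)+\frac7{16p}\|G\|^2\le\varphi(w)\le\min\{\Phi(w),\ \Phi(x)+\frac1p\|G\|^2\}$.

d) $\varphi(w+u)\le\varphi(w)+\langle G,u\rangle+\frac18\|G\|\|u\|+2p\|u\|^2$.

e) $\Phi(w)-\Phi^*\le\frac4\alpha(\varphi(w)-\Phi^*)$.

*Proof.* Part (a) follows from $\frac{7p}8$-strong convexity and the envelope theorem.

The optimality condition is $G=\nabla D(w)+\nabla A(x)$. Together with the $\ell$-smoothness of $D$, it gives (b).

For (c), compare $D(x)$ with its linearization at $w$, and use $w$ as a candidate in the definition of $\varphi$.

For (d), note that $x(w)=x_A(w-\nabla D(w)/p)$ is $\frac97$-Lipschitz, so $G$ is $3p$-Lipschitz. The envelope theorem gives $\nabla\varphi=(I-\nabla^2D/p)G$. Integrate this along the segment from $w$ to $w+u$.

For (e), the objective defining $\varphi(w)$ is $\frac{2p}\alpha$-smooth by Lemma A.1(d), and its value at $w$ is $\Phi(w)$. Hence $\Phi(w)-\varphi(w)\le\|G\|^2/(\alpha p)$. By (c), this is at most $\frac{16}{7\alpha}(\varphi(w)-\Phi^*)$. ∎

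## B Proofs for PCD

**Proof of Theorem 1.** We use the analogue of the AGDA potential of Yang et al. (2021). Let $\eta=\alpha^2/(250\ell)$, and define

$$\mathcal K_t=\mathcal K(w_t,Y_t),\qquad\mathcal K_t'=\mathcal K(w_t,Y_{t+1}),\qquad e_t=\nabla S(w_t,Y_{t+1})-\nabla A(w_t).$$

With $\xi_t$ the minibatch error, $g_t=\nabla\Phi(w_t)+e_t+\xi_t$. Both $\Phi$ and $A-S(\cdot,y)$ are $L$-smooth with $L=3\ell/\alpha$. Hence

$$\mathbb E\Phi(w_{t+1})+\mathcal K_{t+1}\le\mathbb E\Phi(w_t)+\mathcal K_t'+\mathbb E\big[-\eta\langle\nabla\Phi(w_t),g_t\rangle+\eta\langle e_t,g_t\rangle+L\eta^2\|g_t\|^2\big].$$

Now use $2\langle\nabla\Phi,g_t\rangle=\|\nabla\Phi\|^2+\|g_t\|^2-\|e_t+\xi_t\|^2$, the bound $\langle e_t,g_t\rangle\le\|e_t\|^2+\frac14\|g_t\|^2$, and $L\eta\le\frac14$. The last expectation is at most

$$-\tfrac\eta2\mathbb E\|\nabla\Phi(w_t)\|^2+2\eta\mathbb E\|e_t\|^2+\eta\sigma^2.$$

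By Lemma A.2(d), $2\eta\mathbb E\|e_t\|^2\le\alpha(\mathcal K_t'+\iota)$. By Lemma A.2(b), $\mathcal K_t'+\iota\le(1-\alpha)(\mathcal K_t+\iota)+2\iota$. Since $\mathcal K_t+\iota\ge0$, we get $\mathcal K_t'+\alpha(\mathcal K_t'+\iota)\le\mathcal K_t+4\iota$. Thus

$$\mathbb E\Phi(w_{t+1})+\mathcal K_{t+1}\le\mathbb E\Phi(w_t)+\mathcal K_t-\tfrac\eta2\mathbb E\|\nabla\Phi(w_t)\|^2+4\iota+\eta\sigma^2 .$$

Telescope, using $\mathcal K_0=a_0$ and $\mathcal K_T\ge-\iota$. ∎

## C Proofs for FPCD

We use the following notation.

- $z_t=w_t-\nabla D(w_t)/p$ is the proximal center, and $G_t=G(w_t)$.
- $F(x,y,z)=S(x,y)+\frac p2\|x-z\|^2$ has minimum $\Psi(y,z)$ over $x$, attained at $x^*(y,z)$.
- $\bar F(x,z)=A(x)+\frac p2\|x-z\|^2$ has minimum $P(z)$, attained at $x^*(z)$. Note that $x^*(z_t)=x(w_t)$.
- $r_t=\nabla_xF(\theta_t,Y_t,z_t)=\nabla S(\theta_t,Y_t)+\nabla D(w_t)+pf_t$ is the residual, and $R_t=\mathbb E\|r_t\|^2$.
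- $v_t=p(x^*(Y_t,z_t)-x^*(z_t))$ and $v_t^+=p(x^*(Y_{t+1},z_t)-x^*(z_t))$.
- $\mathcal K_t,\mathcal D_t,\delta_t$ are the quantities of Lemma A.2 for $(\theta_t,Y_t,Y_{t+1})$, and $\xi_t$ is the minibatch error.
- $\Gamma_t=\mathbb E[P(z_t)-\Psi(Y_t,z_t)]-H(Y_t)/N$ is the dual gap.
- $\mathcal E_t=R_t+\mathbb E\|\delta_t\|^2+\mathbb E\|v_t\|^2+\sigma^2$.

The potential function is

$$V_t=\mathbb E\varphi(w_t)-\Phi^*+W_t,\qquad W_t=\Gamma_t+\iota+\frac{8R_t}{\gamma p}.$$

**Lemma C.1.** Let $\nu=2\iota+200\sigma^2/p$. For any deterministic schedule with $0\le\eta_t\le\eta$, we have $\Gamma_t+\iota\ge0$, $W_0\le b_0+\iota$, and

$$V_{t+1}\le V_t-\frac{\eta_t}4\mathbb E\|G_t\|^2-\frac{\alpha\gamma}8W_t-\frac\alpha4(\mathcal K_t+\iota)+\nu. \tag{5}$$

*Proof.* We first bound the errors, then bound the change in each part of $V_t$, and then add the bounds.

**Error bounds.** Both $F$ and $\bar F$ are $\frac{7p}8$-strongly convex in $x$. We can write

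$$\Gamma_t=\mathcal K(x^*(z_t),Y_t)+\mathbb E[F(x^*(z_t),Y_t,z_t)-\Psi(Y_t,z_t)].$$

The first term is at least $-\iota$ by Lemma A.2(a). The second is at least $\frac7{16p}\mathbb E\|v_t\|^2$. In the other direction, $P(z_t)\le\bar F(\theta_t,z_t)$ and $\Psi(Y_t,z_t)\ge F(\theta_t,Y_t,z_t)-\|r_t\|^2/p$. Hence

$$\mathbb E\|v_t\|^2\le3p(\Gamma_t+\iota),\qquad\Gamma_t\le\mathcal K_t+R_t/p. \tag{6}$$

This proves the first two claims.

Since $ap=\gamma$, the updates can be written as

$$g_t=r_t+\delta_t+\xi_t-pf_t,\qquad f_{t+1}=f_t-a(r_t+\delta_t+\xi_t).$$

Thus $e_t:=g_t-G_t=r_t+\delta_t+\xi_t+p(x^*(z_t)-\theta_t)$. Strong convexity gives

$$p\|\theta_t-x^*(Y_t,z_t)\|\le\tfrac87\|r_t\|,\qquad p\|\theta_t-x^*(Y_{t+1},z_t)\|\le\tfrac87\|r_t+\delta_t\|.$$

So $\|e_t\|\le3\|r_t\|+\|\delta_t\|+\|\xi_t\|+\|v_t\|$ and $\|v_t^+\|\le\|v_t\|+3\|r_t\|+2\|\delta_t\|$. By Cauchy–Schwarz,

$$\mathbb E\|e_t\|^2\le12\mathcal E_t,\qquad\mathbb E\|v_t^+\|^2\le14\mathcal E_t,\qquad\mathbb E\|g_t\|^2\le2\mathbb E\|G_t\|^2+24\mathcal E_t. \tag{7}$$

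**Proximal descent.** Apply Lemma A.3(d) with $u=-\eta_t(G_t+e_t)$. Since $4p\eta_t\le\frac18$,

$$\varphi(w_{t+1})-\varphi(w_t)\le\eta_t\big(-\tfrac34\|G_t\|^2+\tfrac98\|G_t\|\|e_t\|+\tfrac18\|e_t\|^2\big)\le-\tfrac{\eta_t}2\|G_t\|^2+\tfrac{3\eta_t}2\|e_t\|^2 .$$

By (7),

$$\mathbb E\varphi(w_{t+1})-\mathbb E\varphi(w_t)\le-\tfrac{\eta_t}2\mathbb E\|G_t\|^2+18\eta_t\mathcal E_t. \tag{8}$$

**Dual ascent.** First move the chains with $z_t$ fixed. We have

$$\Psi(Y_t,z_t)\le F(\theta_t,Y_t,z_t),\qquad\Psi(Y_{t+1},z_t)\ge F(\theta_t,Y_{t+1},z_t)-\|r_t+\delta_t\|^2/p.$$

Including the entropy term, the gap changes by at most $-\mathcal D_t+\frac2p(R_t+\mathbb E\|\delta_t\|^2)$.

Next move the center. The function $P-\Psi(Y_{t+1},\cdot)$ has gradient $v_t^+$ at $z_t$ and is $6p$-smooth by Lemma A.3(a). This smoothness constant does not involve $\alpha$, which is the source of the improvement. Since $\|z_{t+1}-z_t\|\le\frac98\eta_t\|g_t\|$, the function increases by at most

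$$\tfrac98\eta_t\|v_t^+\|\|g_t\|+4p\eta_t^2\|g_t\|^2\le11\eta_t\|v_t^+\|^2+\tfrac{\eta_t}{16}\|g_t\|^2 .$$

Adding the two moves and using (7),

$$\Gamma_{t+1}-\Gamma_t\le-\mathcal D_t+\tfrac2p(R_t+\mathbb E\|\delta_t\|^2)+\tfrac{\eta_t}8\mathbb E\|G_t\|^2+156\eta_t\mathcal E_t. \tag{9}$$

**Primal contraction.** By the definition of the residual,

$$r_{t+1}=(1-\gamma)(r_t+\delta_t)-\gamma\xi_t+[\nabla S(\theta_{t+1},Y_{t+1})-\nabla S(\theta_t,Y_{t+1})]+[\nabla D(w_{t+1})-\nabla D(w_t)].$$

Here $\theta_{t+1}-\theta_t=-a(r_t+\delta_t+\xi_t)-\eta_tg_t$ and $\ell a\le\gamma/8$. Therefore

$$\|r_{t+1}\|\le(1-\tfrac\gamma2)\|r_t\|+\|\delta_t\|+2\gamma\|\xi_t\|+2\ell\eta_t\|g_t\|.$$

By convexity of the square,

$$\|r_{t+1}\|^2\le(1-\tfrac\gamma2)\|r_t\|^2+\tfrac6\gamma\big(\|\delta_t\|^2+4\gamma^2\|\xi_t\|^2+4\ell^2\eta_t^2\|g_t\|^2\big).$$

Multiply by $8/(\gamma p)$, and use (7) and $192\ell^2\eta_t/(\gamma^2p)\le\frac1{32}$:

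$$\frac{8(R_{t+1}-R_t)}{\gamma p}\le-\frac{4R_t}p+\frac{48\,\mathbb E\|\delta_t\|^2}{\gamma^2p}+\frac{192\sigma^2}p+\frac{\eta_t}{16}\mathbb E\|G_t\|^2+\eta_t\mathcal E_t. \tag{10}$$

**Combining the bounds.** The sum of (8), (9) and (10) gives

$$V_{t+1}-V_t\le-\frac{\eta_t}4\mathbb E\|G_t\|^2-\mathcal D_t-\frac{2R_t}p+\frac{50\,\mathbb E\|\delta_t\|^2}{\gamma^2p}+\frac{192\sigma^2}p+175\eta_t\mathcal E_t .$$

By (3) and (6),

$$175\eta_t\mathcal E_t\le0.035\,(R_t+\mathbb E\|\delta_t\|^2+\sigma^2)/p+0.105\,\alpha(\Gamma_t+\iota).$$

By Lemma A.2(c), the terms in $\delta_t$ total at most $51\mathbb E\|\delta_t\|^2/(\gamma^2p)\le\frac14(\mathcal D_t+\iota)$. By Lemma A.2(b) and (6),

$$-\mathcal D_t+\tfrac14(\mathcal D_t+\iota)\le\iota-\tfrac{3\alpha}4\mathcal K_t\le2\iota-\tfrac\alpha4(\mathcal K_t+\iota)-\tfrac\alpha2(\Gamma_t+\iota)+\tfrac{R_t}{2p}.$$

The remaining terms in $\Gamma_t$ and $R_t$ total at most $-\frac\alpha4(\Gamma_t+\iota)-R_t/p\le-\frac{\alpha\gamma}8W_t$. This proves (5). ∎

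When $\eta_t=0$, the slow weights do not move, and (5) gives

$$W_{t+1}\le(1-\alpha\gamma/8)W_t+\nu. \tag{11}$$

**Proof of Theorem 2.** By (11) and Lemma A.3(c),

$$V_{T_0}\le\Delta+e^{-\alpha\gamma T_0/8}b_0+\iota+8\nu/(\alpha\gamma).$$

Telescoping (5) and using $V_t\ge0$ bounds the average in the theorem by $4V_{T_0}/(\eta T)+4\nu/\eta$. Since $T\ge1/\alpha$, the last two terms of $V_{T_0}$ contribute at most $C\nu/\eta$. Substitute (3). ∎

**Proof of Corollary 1.** Fix the stopping time $\hat t$, which is independent of the run. The schedule is then deterministic, and (5) gives $W_{\hat t}\le\Delta+b_0+(T_0+T+1)\nu$.

Recall that $\nu\ge1/N$. By (11), we have $W_t\le C\nu/\alpha$ after

$$\Big\lceil\tfrac8{\alpha\gamma}\log\big(N(\Delta+b_0)+T_0+T+1\big)\Big\rceil$$

further steps. Summing (5) over the next $\lceil1/\alpha\rceil$ steps shows that the average of $W_t+\mathcal K_t+\iota$ over them is at most $C\nu/\alpha$. At each such step,

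$$\mathbb E[\bar F(\theta_t,z_t)-P(z_t)]=\mathcal K_t+\mathbb E[F(\theta_t,Y_t,z_t)-\Psi(Y_t,z_t)]-\Gamma_t\le\mathcal K_t+\iota+W_t .$$

Since $\bar F(\cdot,z)$ is $\frac{2p}\alpha$-smooth, the average of $\mathbb E\|\nabla_x\bar F(\theta_t,z_t)\|^2$ is at most $Cp\nu/\alpha^2$. Moreover,

$$\nabla\Phi(\theta_t)=\nabla_x\bar F(\theta_t,z_t)-p(\theta_t-w_t)+\nabla D(\theta_t)-\nabla D(w_t),$$

and $p\|\theta_t-w_t\|\le\frac87\|\nabla_x\bar F(\theta_t,z_t)\|+\|G_{\hat t}\|$. Hence $\|\nabla\Phi(\theta_t)\|\le3\|\nabla_x\bar F(\theta_t,z_t)\|+2\|G_{\hat t}\|$.

Average over $\hat t$ and apply Theorem 2. The output $\hat\theta$ satisfies

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\frac{C\ell(\Delta+e^{-\alpha\gamma T_0/8}b_0)}{\alpha T}+\frac{C(\ell\iota+\sigma^2)}{\alpha^2}.$$

Take $T_0=\tilde O(1/\alpha)$, $T=O(\alpha^{-1}+\ell\Delta\alpha^{-1}\epsilon^{-2})$, and $N$ large enough that $\ell\iota\le c\alpha^2\epsilon^2$. ∎

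**Proof of Theorem 3.** By Lemma A.3(b), (c) and the PL inequality at $x(w)$,

$$\varphi(w)-\Phi^*\le\Big(\frac{81}{128\lambda}+\frac1p\Big)\|G(w)\|^2\le\frac{\|G(w)\|^2}\lambda.$$

Since $\eta\lambda/4\le\alpha\gamma/8$, inequality (5) gives $V_{t+1}\le(1-\eta\lambda/4)V_t+\nu$. Thus

$$V_T\le e^{-\eta\lambda T/4}(\Delta+b_0+\iota)+4\nu/(\eta\lambda).$$

Lemma A.3(e) and (3) complete the proof. ∎

## D Proof of the Lower Bound

The sampler below responds to the sign of the first parameter with a delay of order $n$. While the learning rate per sampler step is above order $n^{-2}$, this delay keeps the first parameter oscillating, and the chains almost never visit one special state. The gradient in the second parameter comes from that state, so the second parameter barely moves. Once the learning rate is smaller, the second parameter is too slow.

**Proof of Theorem 4.**

**The model.** Let $M=10^5$ and $\chi=10^{-9}$. A configuration has $n$ sites, each taking values in

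$$\mathcal X=(\{\pm1\}\times\{0,\dots,M-1\})\cup\{o\}.$$

Define $\tau(\varsigma,j)=\varsigma(1-\frac j{100M})$ and $\tau(o)=0$. Let $\mu$ give mass $\frac12$ to $o$ and spread the rest uniformly. For $y\in\mathcal X^n$, set

$$s_\theta(y)=\sum_{i=1}^n\Big[\theta^{(1)}\tau(y_i)+\sqrt{\lambda/n}\;\theta^{(2)}\mathbf 1\{y_i=o\}+\log\mu(y_i)\Big].$$

The data are uniform on the two constant configurations with values $(+1,0)$ and $(-1,0)$. We take $\Lambda=\lambda I$ and full batches. In the coordinates $x=\theta^{(1)}$ and $u=\sqrt{\lambda/n}\,\theta^{(2)}$,

$$\Phi=n\log\sum_{e\in\mathcal X}\mu(e)\exp\big(x\tau(e)+u\mathbf 1\{e=o\}\big)+\tfrac n2u^2+\tfrac\lambda2x^2+\text{const}.$$

This is $\lambda$-strongly convex in $\theta$. By symmetry, its minimizer $\theta^*$ has $x^*=0$ and $u^*+1/(1+\exp(-u^*))=0$. Hence $u^*\in(-1,-0.3)$.

**The sampler.** For a sign $\varsigma$, define

$$\mathrm{next}_\varsigma(e)=\begin{cases}(-\varsigma,j+1)&\text{if }e=(-\varsigma,j)\text{ and }j<M-1,\\(\varsigma,0)&\text{otherwise.}\end{cases}$$

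Let $I_e=\{e,\mathrm{next}_+(e),\mathrm{next}_-(e)\}$. The definitions give three facts.

1. The state $\mathrm{next}_\varsigma(e)$ is the unique maximizer of $\varsigma\tau$ on $I_e$, and it is never $o$.
2. Applying $\mathrm{next}_\varsigma$ at least $M$ times takes any state to $(\varsigma,0)$, which is a fixed point.
3. Starting from $(\varsigma,0)$, at most $M-1$ moves of the form $e\to e'\in I_e$ keep the state in $\{\varsigma\}\times\{0,\dots,M-1\}$.

The sampler picks a uniformly random site, with current value $e$, and draws a label. The label is $e$ with probability $1-2\chi$, uniform on $\{e':e\in I_{e'}\}$ with probability $\chi$, and $*$ with probability $\chi$. The site is then resampled from its posterior given the label. This is a two-block Gibbs kernel, in which $U$ consists of the site index, the other sites and the label.

One step changes $\nabla s_\theta$ by at most $\sqrt5$ in norm. This gives $\ell=5$. It also gives the Lipschitz bound in Assumption 3, because each posterior is an exponential family whose features have diameter at most $\sqrt5$. Clearly $\|\nabla s_\theta\|\le3n$.

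The kernel is a mixture of Glauber dynamics, with weight $\chi$, and another $\pi_\theta$-invariant kernel. For a product measure $\pi$, Han's inequality states that $\sum_i\mathrm{KL}(q_{-i}\|\pi_{-i})\le(n-1)\mathrm{KL}(q\|\pi)$, where the subscript deletes site $i$ (Boucheron et al., 2013, Chapter 4). With convexity, this gives $\alpha=\chi/n$.

The posterior given the label $e$ has support $I_e$. By fact 1, there is an absolute constant $\vartheta\ge1$ such that it puts mass at least $1-\chi$ on $\mathrm{next}_\varsigma(e)$ whenever $\varsigma x\ge\vartheta$ and $u\in[-1,0]$.

Start at $x_0=\vartheta$ and $u_0=0$, with all sites of all chains at $(+1,0)$. Then $\Delta\le(\vartheta+1)n+\lambda\vartheta^2/2$ and $a_0\le n\log(4M)$. Strong convexity gives $\Delta\ge\frac n2(0.3)^2$. This proves (a).

**The recursion.** Let $m_t$ be the average of $\tau$ over all $nN$ sites at time $t$, and let $o_t$ be the fraction of sites at $o$. Step $t$ leads from time $t$ to time $t+1$, and PCD reads

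$$x_{t+1}=(1-\eta_t\lambda)x_t-\eta_tn\,m_{t+1},\qquad u_{t+1}=(1-\eta_t\lambda)u_t-\eta_t\lambda\,o_{t+1}. \tag{12}$$

In particular, $u_t\in[-1,0]$ for all $t$.

**A good event.** With probability at least $1-3\chi$, an update from $e$ lands in $I_e$ and, if $\varsigma x_t\ge\vartheta$ for a sign $\varsigma$, equals $\mathrm{next}_\varsigma(e)$. Generate each update from a uniform variable on $[0,1]$, arranged so that this happens whenever the variable is at most $1-3\chi$. Call such updates *clean*. The site choices and uniform variables are independent and do not depend on the parameters. Extend them to negative times with dummy draws.

Let $h=Mn/10$. A site is *$t$-regular* if:

- all its updates in $[t-12h,t+9h)$ are clean;
- it has at least $M$ updates in $[t-12h,t)$ and at least one in $[t-h,t)$;
- it has at most $M-1$ updates in $[t,t+9h)$.

The three counts are binomial with means $1.2M$, $0.1M$ and $0.9M$. By Chebyshev's inequality and a union bound, a site is irregular with probability at most $130/M+6.3M\chi<0.002$.

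The irregular fraction is a function of $21hN$ independent draws. Each draw changes it by at most $2/(nN)$. By McDiarmid's inequality, it exceeds $0.01$ with probability at most $e^{-cnN}$. From now on, assume that at least $99\%$ of the sites are $t$-regular for every $t\le T$. This event has the probability claimed in (b).

**The oscillation.** Let $\eta_*=6\vartheta k/(nh)$. Let $t^*$ be the first step of the progression with $\eta_t<\eta_*$, or $\infty$ if there is none. Call a time $t>t_0$ a *$\varsigma$-crossing* if $\varsigma x_t<\vartheta$ and every $t$-regular site is at $(\varsigma,0)$ at time $t$.

*Claim.* If $t\le T$ is a $\varsigma$-crossing and $t+h\le t^*$, then $\varsigma x_s\le-\vartheta$ for all $s\in[t+h,t+13h)$.

By symmetry, take $\varsigma=+1$. By fact 3, $m_{r+1}\ge0.99^2-0.01\ge0.97$ for $r\in[t,t+9h)$. Unrolling (12) gives

$$x_s\le\vartheta-n\sum_{r=t}^{s-1}\omega_{r,s}\,\eta_r\,m_{r+1},\qquad\omega_{r,s}=\prod_{r<r'<s}(1-\eta_{r'}\lambda)\in[0.99,1],$$

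where $c$ is small enough that $13h\lambda\le0.01$.

Let $\Sigma$ be the sum of the learning rates over $[t,\min\{s,t+9h\})$. Since $k\le n=h/10^4$ and $t+h\le t^*$, we have $\Sigma\ge0.99(h/k)\eta_*\ge5\vartheta/n$. If $s>t+9h$, the remaining steps number fewer than $4h$. Their learning rates sum to at most $\Sigma/2$, because the schedule is nonincreasing along the progression. Since $|m_r|\le1$,

$$x_s\le\vartheta-(0.96-0.5)\,n\Sigma\le-\vartheta .$$

This proves the claim.

**The state $o$ stays nearly empty.** We show that $o_s\le0.01$ for all $s\le\min\{t^*,T\}$.

Let $t_1$ be the first time with $x_t<\vartheta$. For $s\le t_1$, every $s$-regular site is at $(+1,0)$ at time $s$. This follows from fact 2, together with the initialization when $s<12h$. So $o_s\le0.01$ up to time $t_1$, and $t_1$, if finite, is a crossing.

Now let $t\le T$ be a $\varsigma$-crossing. By fact 3, $o_s\le0.01$ on $[t,t+9h]$. If $t+h>t^*$, we are done.

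Otherwise, let $t'$ be the first time from $t+h$ on with $\varsigma x_{t'}>-\vartheta$. The claim gives $t'\ge t+13h$. For $s\in(t+9h,t']$, the last update of any $s$-regular site before time $s$ applied $\mathrm{next}_{-\varsigma}$. So $o_s\le0.01$ for these $s\le T$, by fact 1. If $t'$ is finite, it is a $(-\varsigma)$-crossing by fact 2. Induction over the crossings gives the assertion.

**The second parameter.** By (12), $u_s\ge-0.01$ for $s\le\min\{t^*,T\}$. From step $t^*$ on, each parameter update lowers $u$ by at most $\eta_*\lambda$. The total further decrease is at most

$$(T/k+1)\,\eta_*\lambda=\frac{6\vartheta\lambda(T+k)}{nh}\le0.09,$$

provided $c$ is small enough.

So every $w$ in the convex hull of the iterates has $u\ge-0.1$, and therefore $\|w-\theta^*\|^2\ge0.04\,n/\lambda$. Strong convexity gives the first two bounds in (b). For the third, strong convexity and Lemma A.3(b) give

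$$\|w-\theta^*\|\le\frac{\|G(w)\|}p+\frac{\|\nabla\Phi(x(w))\|}\lambda\le\frac{3\|G(w)\|}\lambda .\qquad∎$$
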